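# Sharp Bounds on the Mean-Square Gain in the Positive Regulation of an Axial Dispersion Tubular Reactor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isothermal axial dispersion tubular reactor with linear kinetics is to be fed so that its reactant vanishes no faster than a prescribed exponential rate $\alpha$. Piengeon and Winkin found the least squared gain among constant feedbacks of the inlet concentration. It tends to $1$ as the Peclet number $P$ grows, with $\alpha$ and the Damköhler number $r$ fixed. We let the gain depend on time and minimize its mean square. For the inlet sensor, this problem is solved for every $P$, and its value tends to $1/4$. For a fixed downstream sensor, the value is of order $P^{-1/2}$ as $P\to\infty$, with an explicit constant. For a moving sensor, it is $P^{-1}\big(\tfrac14\ln(32\pi P)+\tfrac12+r-\alpha+o(1)\big)$. No nonlinear or dynamic controller improves on this expression, if gain is measured against the largest concentration in the reactor. All three values are approached by periodic linear laws that keep the state and the input nonnegative.

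## I. INTRODUCTION

A reactor that is no longer fed loses its reactant by reaction and by outflow. Feedback can slow this loss, and one would like to know how little gain is needed. Since the feed is a concentration, only nonnegative inputs are available.

For the axial dispersion model, whose dynamics is analyzed in [2], this question was posed by Piengeon and Winkin [1]. They feed back the inlet concentration with a constant gain $\kappa$ and minimize $\kappa^2$, subject to a closed-loop growth bound in $[-\alpha,0)$. Their explicit minimizer $\kappa_\alpha$ comes from a spectral analysis related to [3]. When gain is measured by its supremum, there is little to expect from time variation in a positive system; compare [4] and Remark 1. Averaged costs behave differently. The principal exponent of a time-dependent parabolic equation is at least that of the averaged equation [5], also for time-dependent Robin coefficients [6]. Its dependence on the period is studied in [7], and its optimization over rearrangements of a potential in [8]. These works do not determine the least mean-square gain, and they do not cover a sensor placed away from the actuator.

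This paper determines how far the optimal cost of [1] can be lowered when $\kappa^2$ is replaced by its time average. With $\beta:=r-\alpha$ fixed and $P\to\infty$, the answer is as follows.

| Feedback | Least mean-square gain |
|---|---|
| Constant gain, inlet sensor [1] | $1+o(1)$ |
| Time-varying gain, inlet sensor (Theorem 1) | $\frac14+\frac{\beta}{P}+O(P^{-2})$ |
| Time-varying gain, sensor at a fixed $\xi\in(0,1]$ (Theorem 2) | $(1+o(1))\,e^{2\beta\xi}\sqrt{27\pi/(2P\xi)}$ |
| Any feedback, gain relative to the largest concentration (Theorem 3) | $\frac1P\big(\frac14\ln(32\pi P)+\frac12+\beta+o(1)\big)$ |

Two fixed sensors already achieve the order $(\ln P)/P$, under any fixed bound larger than $1$ on the peak gain (Corollary 1).

The constructions borrow two ideas: slow switching, familiar from the long-period limit in [7], and the circulating Gaussian pulse of an actively mode-locked laser [9]. The main work lies in the lower bounds, which assume no periodicity. Those of Theorems 2 and 3 use a weight that anticipates the future gain, and Theorem 2 also uses the sharp Young inequality [10], [11].

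Section II states the problem. Sections III, IV and V treat the inlet sensor, a downstream sensor and arbitrary feedback, respectively. Section VI concludes.

Throughout, $\|\cdot\|_p$ is the $\mathrm L^p$ norm, $\gamma$ is the standard normal density, and functions of time are extended by zero to negative times. Constants $C$ do not depend on $P$, whereas constants $C_P$ may.

## II. MODEL AND PROBLEM FORMULATION

Let $P,r>0$. The concentration $c(\zeta,\tau)$, for $\zeta\in[0,1]$ and $\tau\ge0$, obeys
$$c_\tau=\tfrac1Pc_{\zeta\zeta}-c_\zeta-rc,\qquad c(0,\tau)-\tfrac1Pc_\zeta(0,\tau)=c_{in}(\tau),\qquad c_\zeta(1,\tau)=0. \tag{1}$$
Initial states $c_0$ are continuous and inputs are locally bounded.

For $\lambda\in\mathbb R$, put
$$z=e^{(\lambda+r)\tau-P\zeta/2}c,\qquad u=e^{(\lambda+r)\tau}c_{in},\qquad y=z(0,\cdot),\qquad W=\|z\|_2^2 .$$
The energy identity for weak solutions gives, for almost every $\tau$,
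$$\tfrac12W'=-\tfrac1P\|z_\zeta\|_2^2-\big(\tfrac P4-\lambda\big)W-\tfrac12z(1,\cdot)^2-\tfrac12y^2+uy. \tag{2}$$

For the constant feedback $c_{in}=\kappa c(0,\cdot)$, the growth bound is the principal eigenvalue
$$\omega_0(\kappa)=\max_{\|z\|_2=1}\Big\{(\kappa-\tfrac12)z(0)^2-\tfrac12z(1)^2-\tfrac1P\|z'\|_2^2\Big\}-\tfrac P4-r. \tag{3}$$
It is simple, analytic and increasing in $\kappa$, and its eigenfunction is strictly positive. Moreover, $\omega_0(0)<-P/4-r$ and $\omega_0(1)=-r$.

**Standing assumption:** $0<\alpha<-\omega_0(0)$.

For larger $\alpha$ no control is needed. For fixed $\alpha>0$, the assumption holds when $P$ is large. The optimal gain of [1] is the solution $\kappa_\alpha>0$ of $\omega_0(\kappa_\alpha)=-\alpha$.

If $P(\kappa-\frac12)\ge1$, then $\omega_0(\kappa)=\nu^2/P-P/4-r$, where $\nu>0$ solves
$$P(\kappa-\tfrac12)=\nu\,\frac{2\nu\tanh\nu+P}{2\nu+P\tanh\nu};$$
see [1, Lemma 1 and Remark 2]. The fraction lies between $\tanh\nu$ and $\coth\nu$. Hence
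$$P\big(\omega_0(\kappa)+r\big)=P^2(\kappa^2-\kappa)+o(1)\quad\text{as }P(\kappa-\tfrac12)\to\infty. \tag{4}$$
In particular, $\kappa_\alpha\to1$ as $P\to\infty$.

We use the standard heat kernel representation
$$c(\zeta,\tau)=(\mathcal T(\tau)c_0)(\zeta)+\int_0^\tau e^{-rt}g_\zeta(t)\,c_{in}(\tau-t)\,dt. \tag{5}$$
Here $\mathcal T$ is the uncontrolled positive semigroup, whose norm on $C[0,1]$ is at most $C_Pe^{\omega_0(0)\tau}$. The kernel $g_\zeta(t)$ is continuous and strictly positive on $[0,1]\times(0,\infty)$, and
$$e^{-rt}g_\zeta(t)\le C_P(1+t^{-1/2})e^{\omega_0(0)t}.$$

A *law* is a pair $L=(\kappa,\xi)$ of measurable functions of time, with $\kappa\ge0$ locally bounded and $\xi\in[0,1]$. It sets
$$c_{in}(\tau)=\kappa(\tau)\,c(\xi(\tau),\tau).$$
Iteration of (5) gives a unique continuous solution. The state and the input are nonnegative whenever $c_0\ge0$. Let $c_L$ be the solution with $c_0\equiv1$, and define
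$$\omega(L)=\limsup_{\tau\to\infty}\frac{\ln\|c_L(\tau)\|_2}{\tau},\qquad J(L)=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\kappa^2 .$$
Since $|c|\le\|c_0\|_\infty c_L$, the number $\omega(L)$ is the largest exponential rate of any trajectory. The design problem is
$$\inf J(L)\quad\text{subject to}\quad-\alpha\le\omega(L)<0. \tag{6}$$
Its value is denoted by $V_*$, and by $V_\xi$ if the sensor is fixed at $\xi$. For constant gains and $\xi\equiv0$, (6) is exactly the problem $\mathbf P_\alpha$ of [1].

We say that a periodic law $L$ *guarantees* $(J,\omega)$ if $J(L)\le J$ and $c_L(\zeta,\tau)\ge be^{\omega\tau}$ for some $b>0$ and all $\zeta,\tau$. By comparison with its eigenfunction, a constant inlet gain guarantees $(\kappa^2,\omega_0(\kappa))$.

**Lemma 1.** *Let $\varepsilon>0$.*

*(i) Suppose that two periodic laws guarantee two pairs, and let $(J,\omega)$ be a convex combination of these pairs. Then a periodic alternation of the two laws guarantees $(J+\varepsilon,\omega-\varepsilon)$.*

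*(ii) If a periodic law $(\kappa,\xi)$ has rate at least $-\alpha$, then $(\vartheta\kappa,\xi)$ has rate exactly $-\alpha$ for some $\vartheta\in(0,1]$.*

*(iii) Suppose that $L$ guarantees $(J,\omega)$, with $\omega\le-\alpha$. Then some periodic law, using only the sensor positions of $L$ and the inlet, has rate $-\alpha$ and cost at most $J+(-\alpha-\omega)/P+\varepsilon$.*

*Proof.* (i) Divide a period $T$ between the two laws in the given proportions, restarting each law when its turn comes. By positivity, each period multiplies $\min_\zeta c$ by at least $b_1b_2e^{\omega T}$, where $b_1,b_2$ are the constants of the two guarantees. Take $T$ large.

(ii) Let $L_\vartheta=(\vartheta\kappa,\xi)$. Iteration of (5) expresses $\|c_{L_\vartheta}(\tau)\|_2^2$ as a power series in $\vartheta$ with nonnegative coefficients. Hence $\omega(L_\vartheta)$ is convex in $\ln\vartheta$. It is finite because $\kappa$ is bounded, so it is continuous for $\vartheta>0$.

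Fix $\omega'\in(\omega_0(0),-\alpha)$. The function $e^{-(\omega'+r)t}\sup_\zeta g_\zeta(t)$ is integrable, so (5) gives $\omega(L_\vartheta)\le\omega'$ for small $\vartheta$. The intermediate value theorem applies.

(iii) Alternate $L$ with a constant inlet gain $\kappa$, used for a fraction $a/\kappa^2$ of the time. By (4), the corresponding convex combination tends to $(J+a,\omega+Pa)$ as $\kappa\to\infty$. Take $a$ slightly larger than $(-\alpha-\omega)/P$, and use (i) and (ii). ∎

## III. OPTIMAL INLET FEEDBACK

For the inlet sensor, the answer depends on the shape of $\omega_0$ as a function of $\kappa^2$.

**Lemma 2.** *The function $d(\kappa):=\omega_0'(\kappa)-2P\kappa$ has exactly one zero $\kappa_c$ in $[0,\infty)$. It is positive and decreasing on $[0,\kappa_c)$, and negative on $(\kappa_c,\infty)$.*

*Proof.* Let $\phi>0$ be the maximizer in (3). Then $\phi''=P(\omega_0+r+P/4)\phi$ and $\omega_0'=\phi(0)^2$. Put
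$$S(\zeta)=\int_\zeta^1\phi^2,\qquad H=\phi^2/S,\qquad\psi=\partial_\kappa\phi/\phi .$$
Differentiating the eigenvalue problem in $\kappa$ gives $(\phi^2\psi')'=P\omega_0'\phi^2$ and $\psi'(1)=0$. Thus $\psi'=-P\omega_0'/H$. The normalization of $\phi$ gives $0=\int\psi\phi^2=\psi(0)+\int\psi'S$. Consequently,
$$\omega_0''=2\phi(0)^2\psi(0)=2P\int_0^1\Big(\frac{H(0)}{H}\Big)^2\phi^2. \tag{7}$$

We claim that $H$ is strictly increasing whenever $d(\kappa)\ge0$. The function $\mu=-\phi'/\phi$ solves an autonomous Riccati equation, so it is monotone. If it is nondecreasing, the claim follows from
$$\frac1{H(\zeta)}=\int_0^{1-\zeta}\exp\Big(-2\int_\zeta^{\zeta+t}\mu\Big)dt .$$
If it is nonincreasing, put $D=H-2\mu$. Then $H'=HD$ and $D'\ge HD$, while
$$D(0)=\omega_0'-2P(\kappa-\tfrac12)=d(\kappa)+P>0 .$$
So $D$ stays positive, and the claim follows again.

By (7), $d(\kappa)\ge0$ therefore implies $d'(\kappa)<0$. Also $d(0)>0$, and $\int_0^\kappa d\to-\infty$ by (4). Hence $d$ decreases to a first zero and cannot return to zero afterwards. ∎

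**Theorem 1.** *For every $P>0$, under the standing assumption,*
$$V_0=\begin{cases}\kappa_\alpha^2,&\text{if }\kappa_\alpha\le\kappa_c,\\[2pt] \kappa_c^2+\dfrac{-\alpha-\omega_0(\kappa_c)}{P},&\text{if }\kappa_\alpha>\kappa_c.\end{cases}$$
*In the second case, $V_0<\kappa_\alpha^2$ and $V_0$ is approached by periodic gains taking two values. If $P\ge1$, then*
$$0\le V_0-\frac14-\frac\beta P\le\frac{\pi^2}{P^2}. \tag{8}$$

*Proof.* Put $\ell(\kappa)=\omega_0'(\kappa)/(2\kappa)=P+d(\kappa)/(2\kappa)$ and $a=\min(\kappa_\alpha,\kappa_c)$. By Lemma 2, $\ell(\kappa)-\ell(a)$ has the sign of $a-\kappa$. Therefore
$$\omega_0(\kappa)\le\omega_0(a)+\ell(a)(\kappa^2-a^2),\qquad\kappa\ge0, \tag{9}$$
with equality only at $\kappa=a$.

For an inlet law, (3) and (2) with $\lambda=-r$ give $W'\le2\omega_0(\kappa(\tau))W$. A feasible law thus satisfies
$$-\alpha\le\omega_0(a)+\ell(a)\big(J(L)-a^2\big).$$
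Since $\ell(\kappa_c)=P$, this is the required lower bound in both cases.

The upper bound comes from the constant gain $\kappa_\alpha$ in the first case. In the second, it comes from Lemma 1(iii) applied to the constant gain $\kappa_c$. The inequality $V_0<\kappa_\alpha^2$ is then (9) at $\kappa=\kappa_\alpha$.

For (8), let $m=\max(\kappa-\frac12,0)$. Inserting $z(0)^2\le\|z\|_2^2+2\|z\|_2\|z'\|_2$ in (3) gives, for $P\ge1$,
$$\omega_0(\kappa)+\tfrac P4+r\le Pm^2+m\le P\kappa^2 .$$
Used in place of (9), this yields the left inequality. The test function $\sqrt2\sin\pi\zeta$ gives $\omega_0(0)\ge-\pi^2/P-P/4-r$. Lemma 1(iii), applied to the zero gain, then yields the right inequality. ∎

**Remark 1.** (i) At $\kappa=1$, the eigenfunction $\phi$ is proportional to $e^{-P\zeta/2}$, so $d(1)=P/(1-e^{-P})-2P$. Hence the constant gain is strictly suboptimal for every $\alpha\le r$ as soon as $P>\ln2$.

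(ii) For $\alpha<r$, the gain $\kappa_\alpha>1$ remains the least *peak* gain among all laws. Indeed, suppose that $\sup\kappa\le\bar\kappa$, with $1\le\bar\kappa<\kappa_\alpha$. Let $\bar c>0$ be the eigenfunction of (1) for the constant gain $\bar\kappa$. It satisfies $(e^{-P\zeta}\bar c')'\ge0$ and $\bar c'(1)=0$, so it is largest at the inlet. Thus $e^{\omega_0(\bar\kappa)\tau}\bar c$ is a supersolution, and $\omega(L)\le\omega_0(\bar\kappa)<-\alpha$.

## IV. FEEDBACK FROM A DOWNSTREAM SENSOR

We need two kernels. The first is $g_\xi$. The second, $h_\xi$, is its analogue when the value $c(0,\cdot)$ is prescribed instead of $c_{in}$. For $\operatorname{Re}s>-P/4$, put $q=\sqrt{1+4s/P}$ and $\rho=(q-1)/(q+1)$. Solving (1) by Laplace transform gives
$$\hat g_\xi(s)=e^{P\xi(1-q)/2}\,\frac{2}{1+q}\,\frac{1+\rho e^{-Pq(1-\xi)}}{1-\rho^2e^{-Pq}},\qquad \hat h_\xi(s)=e^{P\xi(1-q)/2}\,\frac{1+\rho e^{-Pq(1-\xi)}}{1+\rho e^{-Pq}}. \tag{10}$$
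Write $\sigma_\xi=\sqrt{2\xi/P}$.

**Lemma 3.** *(i) Fix $\xi_0>0$ and let $f$ be $g$ or $h$. As $P\to\infty$, the function*
$$x\mapsto\sigma_\xi e^{\lambda\sigma_\xi x}f_\xi(\xi+\sigma_\xi x)$$
*tends to $\gamma$ in $\mathrm L^2(\mathbb R)$ and in $\mathrm L^\infty(\mathbb R)$, uniformly for $\xi\in[\xi_0,1]$ and $|\lambda|\le P^{1/4}$. In particular,*
$$\int_0^\infty e^{2\lambda t}f_\xi(t)^2dt=(1+o(1))\,e^{2\lambda\xi}\sqrt{\frac{P}{8\pi\xi}},\qquad f_\xi(t)\le C\sqrt P\,e^{-P^{1/4}|t-\xi|}. \tag{11}$$

*(ii) For large $P$, all $\xi\in[1/P,1/2]$ and all $\lambda\in[0,P^{1/4}]$,*
$$\int_0^\infty e^{2\lambda t}h_\xi(t)^2dt\le e^{2\lambda\xi}\sqrt{P/\xi}. \tag{12}$$

*Proof.* The Fourier transform of the function in (i), at frequency $w$, is $e^{s\xi}\hat f_\xi(s)$ with $s=-\lambda+iw/\sigma_\xi$. Put
$$q_0=\sqrt{1-4\lambda/P},\qquad p=\operatorname{Re}q\ge q_0,\qquad v=P\xi(p-q_0)/2 .$$
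We have $q^2=q_0^2+4iw/(P\sigma_\xi)$ and $P(1-q_0)/2=\lambda+o(1)$. It follows that
$$|w|=p\sqrt{(p+q_0)v},\qquad\big|e^{s\xi+P\xi(1-q)/2}\big|=(1+o(1))e^{-v}. \tag{13}$$
Since $|\rho|<1$, the remaining factors in (10) are uniformly bounded.

(i) For bounded $w$, we have $s=O(\sqrt P)$. Those factors then tend to $1$, and
$$s\xi+\tfrac{P\xi}{2}(1-q)=\xi s^2/P+O(|s|^3/P^2)=-w^2/2+o(1).$$
By (13), $|w|\le C(1+v)^2$, so the transforms are dominated by $Ce^{-\sqrt{|w|}/C}$. They therefore converge to $e^{-w^2/2}$ in $\mathrm L^1$ and in $\mathrm L^2$, which proves the stated convergence. The first formula in (11) uses $\|\gamma\|_2^2=1/(2\sqrt\pi)$, and the second uses $\lambda=\pm P^{1/4}$.

(ii) Here the fraction in $\hat h_\xi$ tends to $1$ uniformly in $w$. Also $p\le1+2v$, so $|w|\le(1+2v)^2/\sqrt2$. By Plancherel's theorem and an integration by parts, the left side of (12) equals
$$(1+o(1))\frac{e^{2\lambda\xi}}{\pi\sigma_\xi}\int_0^\infty2e^{-2v}|w|\,dv\le(1+o(1))\frac{5}{2\pi}\,e^{2\lambda\xi}\sqrt{P/\xi}.$$
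This suffices, since $5<2\pi$. ∎

A pulse fed at the inlet thus reaches $\xi$ after a time close to $\xi$, and it is spread over a time of order $P^{-1/2}$. The next laws switch the gain on only while the pulse passes the sensor. Put
$$J_\xi=\sqrt{\frac{27\pi}{2P\xi}} .$$

**Lemma 4.** *Fix $\xi\in(0,1]$ and $\varepsilon>0$. For all large $P$, the following statements hold.*

*(i) For every $J>0$, some periodic law with sensor fixed at $\xi$ guarantees $\big(J,\ \frac1{2\xi}\ln(J/J_\xi)-r-\varepsilon\big)$.*

*(ii) Some periodic law with a moving sensor guarantees $\big(\frac1{2P},\ -\frac14\ln(32\pi P)-r-\varepsilon\big)$.*

*Proof.* Multiplying $c$ by $e^{r\tau}$, we may take $r=0$. Choose $\delta>0$ small, then $R$ large, then $P$ large. Both laws have a period $T$ and a pulse width $\sigma$. Their gain vanishes outside the windows
$$\tau=\tau_n+\sigma x,\qquad|x|\le R,\qquad\tau_n=(n+\tfrac12)T,\quad n\ge0 .$$

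(i) Take $T=\xi$, $\sigma=\sigma_\xi$ and $\kappa=Ae^{-2x^2/3}$, where $A^2=3J/J_\xi$. The cost is at most $A^2\sigma\sqrt{3\pi}/(2\xi)=J$.

Suppose that the measured value is at least $M_ne^{-x^2/3}$ on window $n$. By (5), on the next window it is at least
$$M_nA\int_{-R}^R\sigma g_\xi\big(\xi+\sigma(x-x')\big)e^{-x'^2}dx'\ge M_nA\,\frac{1-\delta}{\sqrt3}\,e^{-x^2/3}.$$
To justify the inequality, observe that $\gamma(x-x')e^{-x'^2}$ equals $e^{-x^2/3}/\sqrt3$ times a normal density in $x'$, with mean $x/3$ and variance $1/3$. For $|x|\le R$ and $R$ large, nearly all of its mass lies in $[-R,R]$. Lemma 3(i) then applies.

So we may take $M_{n+1}=(1-\delta)\sqrt{J/J_\xi}\,M_n$.

(ii) Take $\sigma=\sigma_1$, $T=1-R\sigma$ and $\kappa=A\gamma(x)$, where $A^2\sigma/(2\sqrt\pi)=T/(2P)$. During a window, place the sensor at $\xi(x)=T+\sigma x\le1$. The cost is at most $1/(2P)$.

Suppose that the measured value is at least $M_n$ on window $n$. By (5) and Lemma 3(i), on the next window it is at least
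$$M_nA\int_{-R}^R\sigma g_{\xi(x)}\big(\xi(x)-\sigma x'\big)\gamma(x')\,dx'\ge M_nA\,\frac{1-\delta}{2\sqrt\pi}.$$
So we may take $M_{n+1}=(1-\delta)\sqrt T(32\pi P)^{-1/4}M_n$, where $T=1-O(P^{-1/2})$.

In both cases we can start with $M_0>0$, since $c_L\ge\mathcal T(\cdot)1>0$. The kernel $g_\zeta(t)$ has a positive minimum on compact subsets of $[0,1]\times(0,\infty)$. Hence (5) turns the bounds on the pulses into $c_L(\zeta,\tau)\ge b\,(M_1/M_0)^{\tau/T}$ for some $b>0$. ∎

**Theorem 2.** *Fix $r,\alpha>0$ and $\xi\in(0,1]$. As $P\to\infty$,*
$$V_\xi=(1+o(1))\,e^{2\beta\xi}\sqrt{\frac{27\pi}{2P\xi}} .$$
*The same formula holds if only periodic laws are allowed.*

*Proof.* The upper bound follows from Lemmas 4(i) and 1(ii). For the lower bound we use the following case of the sharp Young inequality on $\mathbb R$ [10], [11]:
$$\|f*w\|_4^2\le\frac4{3\sqrt3}\|f\|_2^2\,\|w\|_{4/3}^2. \tag{14}$$

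Fix $\varepsilon>0$, and put
$$\bar J=e^{2\beta\xi}J_\xi,\qquad\lambda=\frac1{2\xi}-\beta-\varepsilon,\qquad 1-\delta=e^{-\varepsilon\xi}.$$
For a feasible law of finite cost, define
$$K(\tau)=\frac1{2\xi\bar J}\int_0^\tau\kappa^2,\qquad\Phi(\tau)=\delta K(\tau)+(1-\delta)K(\tau+\xi/2),\qquad N(w)=\|e^{-\Phi}w\|_{4/3}.$$
All estimates below are uniform in the law.

By (5), the rescaled input $u$ associated with $c_L$ solves
$$u=\kappa\,(k*u)+\kappa f,\qquad k(t)=e^{\lambda t}g_\xi(t),$$
where $0\le f(\tau)\le C_Pe^{-\tau}$ for large $P$. Let $\eta=P^{-1/8}$. Split $k=k^0+k^1$, where $k^0$ is the restriction of $k$ to $|t-\xi|\le\eta$. By (11), $k^1(t)\le o(1)e^{-t}$. By (11) and (14), $\|k^0*w\|_4\le B\|w\|_{4/3}$, where
$$\xi\bar JB^2=e^{1-2\varepsilon\xi}+o(1).$$

*Main part.* For $a\in\mathbb R$, put
$$I_a=[a,a+\xi/4],\qquad I_a'=[a-\xi-\eta,\ a-3\xi/4+\eta],\qquad E=K(a+\xi/4)-K(a).$$
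On $I_a$, the function $k^0*w$ depends only on the values of $w$ on $I_a'$. For $\eta\le\xi/4$, the shift in $\Phi$ gives
$$\min_{I_a}\Phi-\max_{I_a'}\Phi\ge(1-\delta)E .$$
Hölder's inequality therefore yields
$$\|e^{-\Phi}\kappa\,(k^0*w)\|_{\mathrm L^{4/3}(I_a)}\le B\sqrt{2\xi\bar JE}\;e^{-(1-\delta)E}\,\|e^{-\Phi}w\|_{\mathrm L^{4/3}(I_a')}.$$
Whatever the value of $E$, the square of the prefactor is at most
$$\frac{\xi\bar JB^2}{e(1-\delta)}=e^{-\varepsilon\xi}+o(1).$$
Raise the inequality to the power $4/3$ and integrate over $a$. Since $|I_a'|/|I_a|\to1$,
$$N\big(\kappa\,(k^0*w)\big)\le\big(e^{-\varepsilon\xi/2}+o(1)\big)N(w).$$

*Remainder.* Since $\kappa^{4/3}\le1+\kappa^2$, for every $t\ge0$ we have
$$\int_t^\infty\kappa(\tau)^{4/3}e^{-(\tau-t)-\delta(K(\tau)-K(t))}d\tau\le1+2\xi\bar J/\delta\le C .$$
Jensen's inequality for the density $e^{-t}$ and Fubini's theorem then give $N(\kappa\,(k^1*w))\le o(1)N(w)$. The same bound gives $N(\kappa f)\le C_P$.

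*Conclusion.* For large $P$, the map $w\mapsto\kappa\,(k*w)$ is a causal contraction for $N$. Applying it to the restrictions of $u$ to $[0,T]$ and letting $T\to\infty$ gives $N(u)\le C_P$.

Since $k\in\mathrm L^4$ and $\Phi$ is nondecreasing, the equation for $u$ now gives $u\le C_P\kappa e^{\Phi}$. By (2), $W'\le u^2$, and so
$$W(\tau)\le C_P\big(1+K(\tau)\big)e^{2K(\tau+\xi/2)} .$$
Hence $\omega(L)+r+\lambda\le J(L)/(2\xi\bar J)$. As $\omega(L)+r\ge\beta$, we conclude that $J(L)\ge(1-2\xi\varepsilon)\bar J$. ∎

**Remark 2.** The leading term is smallest at the outlet if $\beta\le1/4$, and at the interior point $\xi=1/(4\beta)$ otherwise. The nearly optimal laws above have peak gain close to $\sqrt3\,e^{\beta\xi}$ at most, which does not grow with $P$.

## V. ARBITRARY FEEDBACK

For any controller, the ratio $|c_{in}(\tau)|/\|c(\tau)\|_\infty$ measures the gain in use at time $\tau$. For a law $(\kappa,\xi)$, this ratio is at most $\kappa(\tau)$. We now bound the state in terms of the ratio alone. The following trace inequality handles the times at which the largest concentration lies very near the inlet.

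**Lemma 5.** *For large $P$, all $\kappa\ge0$, all $\xi\in[0,1/P]$ and all $z\in\mathrm H^1(0,1)$,*
$$\kappa e^{P\xi/2}|z(0)z(\xi)|\le Q(z):=\tfrac1P\|z'\|_2^2+P\big(\kappa^2+\tfrac15\big)\|z\|_2^2 .$$

*Proof.* We may assume that $z\ge0$. Put $m=\sqrt{\kappa^2+1/5}$ and $x=P\xi\le1$. In the variable $P\zeta$, the form $Q$ has the reproducing kernel
$$G(a,b)=\frac{\cosh(ma)\cosh(m(P-b))}{m\sinh(mP)},\qquad a\le b .$$
For $b\le1$, this is at most $m^{-1}\cosh(ma)e^{-mb}\coth(m(P-1))$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}z(0)z(\xi)&\le\tfrac14\big(z(0)+z(\xi)\big)^2\le\tfrac14\big(G(0,0)+2G(0,x)+G(x,x)\big)Q(z)\\&\le m^{-1}\chi(mx)\coth(m(P-1))\,Q(z),\end{aligned}$$
where $\chi(t)=(3+4e^{-t}+e^{-2t})/8$.

The function $e^{t/2}\chi(t)$ is convex, equals $1$ at $t=0$, and is less than $0.96$ at $t=1$. So $\chi(t)\le e^{-t/2}$ on $[0,1]$. Since $\chi$ decreases and $m^2(1-m)\le4/27$,
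$$e^{x/2}\chi(mx)\le e^{\max(1-m,0)/2}\le e^{2/(27m^2)} .$$
On the other hand, $\kappa/m\le e^{-1/(10m^2)}$, and $1/10>2/27$. Finally, $m^2\ln\coth(m(P-1))\to0$ as $P\to\infty$, uniformly for $m^2\ge1/5$. The product of these three factors is therefore at most $1$ for large $P$. ∎

Put
$$\Lambda=\tfrac14\ln(32\pi P)+\tfrac12 .$$

**Theorem 3.** *(i) Let $\varepsilon>0$, and let $P$ be sufficiently large in terms of $\varepsilon$. Consider any solution of (1) such that $|c_{in}(\tau)|\le\kappa(\tau)\|c(\tau)\|_\infty$ almost everywhere, with $\kappa\ge0$ locally bounded. Then, for all $T\ge0$,*
$$\|c(T)\|_2\le C_P\|c_0\|_\infty\exp\Big(P\int_0^T\kappa^2-(r+\Lambda-\varepsilon)T\Big), \tag{15}$$
*where $C_P$ does not depend on the solution, on $\kappa$ or on $T$.*

*(ii) For fixed $r,\alpha>0$, as $P\to\infty$,*
$$V_*=\frac{\Lambda+\beta+o(1)}{P}.$$
*The same formula holds if only periodic laws are allowed.*

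*Proof.* Part (i) gives the lower bound in (ii). Lemmas 4(ii) and 1(iii) give the upper bound. It remains to prove (i).

Take $\lambda=\Lambda-\varepsilon$ in (2). Put $q_0=\sqrt{1-4\lambda/P}=1-o(1)$ and $1-\delta=e^{-\varepsilon}$. Let $\xi(\tau)$ be the smallest maximizer of $|c(\cdot,\tau)|$, which is a measurable function of $\tau$.

Fix $T$. Let $\kappa_1,\kappa_2,\kappa_3$ equal $\kappa$ at those times in $[0,T]$ at which $\xi(\tau)$ belongs to $[0,1/P]$, $(1/P,1/2]$, $(1/2,1]$, respectively, and let them vanish at all other times. Let $v=|u|$ when $\xi(\tau)>1/P$, and $v=0$ otherwise.

*Step 1: energy balance.* We claim that, almost everywhere on $[0,T]$,
$$W'\le2P\kappa_1^2W+v^2-q_0y^2. \tag{16}$$
If $\xi\le1/P$, then $|u|\le\kappa e^{P\xi/2}|z(\xi)|$. Since $P/4-\lambda\ge P/5$, Lemma 5 and (2) give $W'\le2P\kappa^2W-y^2$.

If $\xi>1/P$, we use
$$\tfrac{q_0}2\big(y^2-z(1)^2\big)=-q_0\int_0^1zz_\zeta\le\tfrac1P\|z_\zeta\|_2^2+\big(\tfrac P4-\lambda\big)W .$$
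Together with $q_0\le1$ and $2uy-y^2\le u^2$, this gives $W'\le u^2-q_0y^2$.

*Step 2: transport from the inlet.* Regard $c(0,\cdot)$ as Dirichlet data for (1). The semigroup with zero Dirichlet data at the inlet is dominated by $\mathcal T$. With $k_\xi(t)=e^{\lambda t}h_\xi(t)$, we therefore have
$$v(\tau)\le(\kappa_2+\kappa_3)(\tau)\Big(C_P\|c_0\|_\infty+\int_0^\tau k_{\xi(\tau)}(\tau-t)\,|y(t)|\,dt\Big). \tag{17}$$
Split $k_\xi=k_\xi^0+k_\xi^1$. Here $k^0_\xi$ is the restriction of $k_\xi$ to $[0,\frac34]$ if $\xi\le\frac12$, and to $[\frac34,\frac54]$ if $\xi>\frac12$.

The right side of (12) is log-convex in $\xi$, so it is largest at an endpoint of $[1/P,1/2]$. On $[1/2,1]$, the function $e^{2\lambda\xi}/\sqrt\xi$ is increasing. Since $e^{2\lambda}=e^{1-2\varepsilon}\sqrt{32\pi P}$, (11) and (12) give
$$\|k_\xi^0\|_2^2\le\begin{cases}(1+o(1))P,&1/P<\xi\le\frac12,\\ (2e^{1-2\varepsilon}+o(1))P,&\frac12<\xi\le1.\end{cases} \tag{18}$$

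For $\xi\le\frac12$, (12) with $2\lambda$ in place of $\lambda$ gives $\|k^1_\xi\|_2^2\le Ce^{-3\lambda/2}P$. For $\xi>\frac12$, apply (11) with parameter $0$ on $[0,\frac34]$ and with parameter $2\lambda$ on $[\frac54,\infty)$. This gives $\|k^1_\xi\|_2^2\le Ce^{3\lambda/2}\sqrt P$. In both cases,
$$\|k_\xi^1\|_2^2\le CP^{7/8}. \tag{19}$$

*Step 3: an anticipating weight.* Put $K_j(\tau)=P\int_0^\tau\kappa_j^2$ and
$$\Phi(\tau)=K_1(\tau)+K_2(\tau)+\delta K_3(\tau)+(1-\delta)K_3(\tau+\tfrac12),\qquad N(w)=\|e^{-\Phi}w\|_{\mathrm L^2(0,T)} .$$
Let $v^0$ be the contribution of $k^0$ to the right side of (17). By the Cauchy–Schwarz inequality, (18) and Fubini's theorem,
$$N(v^0)^2\le N(y)^2\sup_{t\ge0}\Big[(1+o(1))I_2(t)+\big(2e^{1-2\varepsilon}+o(1)\big)I_3(t)\Big],$$
where
$$I_2(t)=\int_t^{t+3/4}K_2'(\tau)e^{-2(\Phi(\tau)-\Phi(t))}d\tau,\qquad I_3(t)=\int_{t+3/4}^{t+5/4}K_3'(\tau)e^{-2(\Phi(\tau)-\Phi(t))}d\tau .$$

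Let $E_2=K_2(t+\frac34)-K_2(t)$ and $E_3=K_3(t+\frac54)-K_3(t+\frac34)$. Direct integration gives
$$I_2\le\tfrac12\big(1-e^{-2E_2}\big).$$
For $\tau\ge t+\frac34$, the shift in $\Phi$ gives $\Phi(\tau)-\Phi(t)\ge E_2+(1-\delta)E_3$. Hence
$$I_3\le e^{-2E_2}E_3\,e^{-2(1-\delta)E_3}\le\tfrac12e^{\varepsilon-1}e^{-2E_2}.$$
Up to $o(1)$, the bracket is thus bounded by a convex combination of $\frac12$ and $e^{-\varepsilon}$. It follows that
$$N(v^0)^2\le\big(\max(\tfrac12,e^{-\varepsilon})+o(1)\big)N(y)^2 .$$

For the other terms in (17), we use
$$\int_t^\infty(K_2'+K_3')(\tau)\,e^{-2(\Phi(\tau)-\Phi(t))}d\tau\le\frac1{2\delta}.$$
By (19) and the same argument, the contribution of $k^1$ has norm at most $CP^{-1/16}N(y)$. The initial term has norm at most $C_P\|c_0\|_\infty$. Thus there is $\theta<1$, depending only on $\varepsilon$, such that for large $P$
$$N(v)\le\theta N(y)+C_P\|c_0\|_\infty .$$

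*Step 4: conclusion.* Take $P$ so large that $q_0>\theta^2$. Multiply (16) by $e^{-2\Phi}$ and integrate. Since $\Phi'\ge P\kappa_1^2$ and $\Phi(0)\ge0$,
$$e^{-2\Phi(T)}W(T)\le W(0)+N(v)^2-q_0N(y)^2\le C_P\|c_0\|_\infty^2 .$$
The gains $\kappa_j$ vanish after $T$, so $\Phi(T)=P\int_0^T\kappa^2$. This proves (15). ∎

**Remark 3.** Estimate (15) makes no assumption on how the input is produced, or on its sign. Any nonlinear, delayed or observer-based controller that keeps a trajectory at rate at least $-\alpha$ must therefore use a mean-square ratio $|c_{in}|/\|c\|_\infty$ of at least $(\Lambda+\beta-o(1))/P$. Both constants in the exponent are sharp. The factor $P$ cannot be lowered, by (4). For large $P$, the rate $\Lambda-\varepsilon$ cannot be replaced by $\Lambda+\varepsilon$, by Lemma 4(ii).

The laws that approach $V_*$ use a moving sensor and rare bursts of high gain. Neither is needed for the order of magnitude.

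**Corollary 1.** *Fix $r,\alpha>0$ and let $P\to\infty$. There are periodic laws of rate $-\alpha$ that measure only the inlet and outlet concentrations and have cost at most*
$$\frac{\Lambda+\beta+\frac14\ln\frac{27}{16}+o(1)}{P}.$$
*For every fixed $\bar\kappa>1$, there are also such laws with $\kappa(\tau)\le\bar\kappa$ for all $\tau$ and with cost at most*
$$(1+o(1))\,\frac{\bar\kappa}{\bar\kappa-1}\,\frac{\ln P}{4P}.$$

*Proof.* Apply Lemma 4(i) with $\xi=1$ and $J=1/(2P)$. The resulting outlet law has peak gain $O(P^{-1/4})$ and guarantees
$$\Big(\tfrac1{2P},\ -\tfrac14\ln(54\pi P)-r-\varepsilon\Big).$$
Lemma 1(iii) gives the first bound.

For the second, alternate this law with the constant inlet gain $\bar\kappa$. By (4), it suffices to use that gain for a fraction $(1+o(1))\ln P/\big(4P(\bar\kappa^2-\bar\kappa)\big)$ of the time. Parts (i) and (ii) of Lemma 1 complete the proof. ∎

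## VI. CONCLUDING REMARKS

The constant gain of [1] minimizes the mean-square gain among inlet laws exactly when $\kappa_\alpha\le\kappa_c$. At large Peclet number, time variation divides its cost by four with the same sensor. It divides the cost by a factor of order $\sqrt P$ with one downstream sensor, and by $(1+o(1))\,4P/\ln P$ with sensors at both ends. When gain is measured against the largest concentration, no controller improves on this last factor.

Theorems 2 and 3 are asymptotic in $P$, and the exact values of $V_\xi$ ($\xi>0$) and $V_*$ at moderate Peclet numbers remain open. The constructions that rely on Lemma 1(i) use long periods and allow large excursions within a period. Finding the least cost under a bound on these excursions is a natural next problem.
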